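# Distributed adaptive stabilization: a short proof and a sharp correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Sun, Rantzer, Li and Robertsson on stabilizing an uncertain linear system by a diagonal gain whose entries obey $\dot k_i=c_i|x_i|^{p_i}$, with $c_i>0$ and $p_i\ge1$. The input matrix is assumed to be an H-matrix with positive diagonal entries. We give a short proof that uses one differential inequality for a weighted norm, followed by Hölder's inequality. For arbitrary exponents it shows that solutions exist globally, that the state tends to zero, and that each gain with the largest exponent converges. In particular, all gains converge when the exponents are equal. The original theorem also asserts that all gains converge when the exponents differ. We show by explicit examples that this is false, and that for any $1\le q<p$ a gain with exponent $q$ can diverge in a system whose largest exponent is $p$. The same argument applies to adaptive synchronization on connected undirected graphs.

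*Key words:* adaptive stabilization; high-gain control; H-matrix; adaptive synchronization.

## 1 Background and motivations

### 1.1 Adaptive stabilization control

A high-gain adaptive controller raises its gain according to the measured output and never identifies the plant. Byrnes and Willems [1] treated multivariable plants with one scalar gain and the law $\dot k=\|y\|^2$; see [2] for other powers of the output. The scalar proof rests on a dichotomy. Either the gain passes a threshold and the state decays exponentially, or the gain stays bounded and the updating law makes a power of the output integrable.

### 1.2 Distributed adaptive stabilization: problem formulation

Sun, Rantzer, Li and Robertsson [3] give each channel its own gain. With unknown $A,B\in\mathbb R^{n\times n}$ and $K=\operatorname{diag}\{k_1,\dots,k_n\}$, they study

$$\dot x=(A-K(t)B)x,\qquad\text{System (I)},\tag{1}$$

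$$\dot x=(A-BK(t))x,\qquad\text{System (II)},\tag{2}$$

under the local law

$$\dot k_i=c_i|x_i|^{p_i},\qquad k_i(0)>0,\quad c_i>0,\quad p_i\ge1.\tag{3}$$

Their main result [3, Theorems 3 and 5] assumes that $B$ is an H-matrix with positive diagonal entries. It asserts that (i) solutions are unique and global, (ii) $x(t)\to0$, and (iii) every gain has a finite limit.

The proof in [3] passes through characterizations of H-matrices, changes of coordinates, matrix measures and Coppel's inequality. It then argues that all gains exceed a threshold after a finite time [3, footnote 3]. This last step is not valid. If $A=B=I_2$, $x_2(0)=0$ and $k_2(0)=1/2$, then $k_2\equiv1/2$, while the threshold exceeds $1$. A proof has to allow some gains to cross the threshold and others to stay below it.

### 1.3 Motivation and related work

For quadratic updating laws, local gains are usually analyzed with a Lyapunov function containing squared gain errors, as in decentralized adaptive control [4] and network synchronization [5]. That cancellation is tied to the exponent $2$. The later paper [6] applies the tools of [3] to prescribed gains. We know of no other proof for the general law (3).

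Our ingredients have earlier sources. The weights come from classical M-matrix theory [7], and weighted norms for diagonally dominant systems appear in [8]. Using row dominance for (1) and column dominance for (2) is the idea of [3]. The response of a stable filter to an $L^p$ input is standard [9]. Channels with bounded gains are treated as disturbances in [10], for quadratic laws with a dead zone. Finally, it is known that adaptive loops can have exceptional trajectories whose limiting gains are not exponentially stabilizing [11, 12]; our examples are of this kind.

### 1.4 Contributions and paper organization

We apply the scalar dichotomy to each channel at each instant. A channel above the threshold is harmless, and a channel below it supplies an input whose $p_i$-th power has a bounded integral. No threshold time is needed, and there is no case distinction on which gains stay bounded.

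Under the hypothesis of [3] on $B$, this proves (i) and (ii) in full for both systems. It proves (iii) for every gain whose exponent is largest, and hence for all gains under a common exponent. **We do not prove (iii) for arbitrary exponents, because it is false.** Examples 1 and 2 refute it, and Proposition 1 shows that our restriction cannot be relaxed to any smaller exponent.

Section 2 contains two short lemmas. Sections 3 and 4 treat Systems (I) and (II). The complete proof consists of Sections 2, 3.1–3.2 and 4.1–4.2. Section 5 discusses synchronization, Section 6 concludes, and the appendix proves Proposition 1.

## 2 Definitions and preliminaries

### 2.1 Notations

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $L^p$ for $L^p(0,\infty)$. If $z$ is a locally Lipschitz scalar function, then $\frac{d}{dt}|z|=\operatorname{sgn}(z)\dot z$ almost everywhere, with $\operatorname{sgn}0=0$. Throughout, $p=\max_ip_i$.

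### 2.2 M-matrices and H-matrices

**Definition 1.** The comparison matrix $M$ of $B$ has entries $m_{ii}=|b_{ii}|$ and $m_{ij}=-|b_{ij}|$ for $i\ne j$. We call $B$ an *H-matrix* if $M$ is an M-matrix, that is, if every eigenvalue of $M$ has positive real part.

**Lemma 1.** *If $B$ is an H-matrix, there are vectors $d,w$ with positive entries such that $Md=\mathbf 1$ and $M^Tw=\mathbf 1$.*

**Proof.** For $s=\max_im_{ii}$ the matrix $sI-M$ is nonnegative, so $e^{-tM}=e^{-st}e^{t(sI-M)}\ge e^{-st}I$ entrywise for $t\ge0$. Hence $M^{-1}=\int_0^\infty e^{-tM}dt$ is nonnegative with positive diagonal. Take $d=M^{-1}\mathbf 1$ and $w=M^{-T}\mathbf 1$. ∎

### 2.3 Convergence with gains below a threshold

**Lemma 2.** *On $[0,T)$, let $V\ge0$ be locally Lipschitz, let $y_i\ge0$ be continuous, and let $k_i>0$ be $C^1$ with $\dot k_i\ge c_iy_i^{p_i}$, where $c_i>0$ and $p_i\ge1$. Suppose that for some constants $\beta,\bar k>0$,*

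$$\dot V\le-V+\beta\sum_{i:\;k_i(t)<\bar k}y_i\qquad\text{almost everywhere.}\tag{4}$$

*Then $V$ is bounded. If $T=\infty$, then $V(t)\to0$ and $V\in L^p$.*

**Proof.** Put $u_i=y_i$ while $k_i<\bar k$, and $u_i=0$ afterwards. During the first stage $k_i$ rises by at most $\bar k$, so

$$\int_0^Tu_i^{p_i}\,dt\le\bar k/c_i.$$

Integrate (4) and apply Hölder's inequality for the measure $e^{s-t}ds$ on $[0,t]$, whose mass is at most $1$:

$$V(t)\le e^{-t}V(0)+\beta\sum_ig_i(t)^{1/p_i},\qquad g_i(t):=\int_0^te^{s-t}u_i(s)^{p_i}\,ds.$$

Since $g_i\le\bar k/c_i$, the function $V$ is bounded. If $T=\infty$, then $g_i(t)\to0$ by dominated convergence, so $V(t)\to0$. Also $\int_0^\infty g_i\le\bar k/c_i$ by Fubini's theorem. Thus $g_i^{1/p_i}\in L^{p_i}\cap L^\infty\subset L^p$, and $V\in L^p$. ∎

## 3 Distributed high-gain adaptive stabilization: System (I) case

### 3.1 Matrix high-gain stabilizability

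**Theorem 1.** *Let $B$ be an H-matrix with positive diagonal entries, and let $V=\max_i|x_i|/d_i$. There are $\beta,\bar k>0$, depending only on $A$ and $B$, such that (4) holds with $y_i=|x_i|$ along every solution of (1) with nonnegative, measurable, locally bounded gains. In particular, $x$ decays exponentially if all gains eventually stay at or above $\bar k$.*

**Proof.** Set $\bar k=\max_i\big(d_i+\sum_j|a_{ij}|d_j\big)$. At almost every $t$, the functions $V$ and $|x_j|$ are all differentiable. At such a time choose $i$ with $|x_i|=d_iV$. The nonnegative function $d_iV-|x_i|$ vanishes there, and hence so does its derivative. Using $|x_j|\le d_jV$,

$$d_i\dot V=\operatorname{sgn}(x_i)\dot x_i\le\Big(\sum_j|a_{ij}|d_j\Big)V-k_i(Md)_iV\le(\bar k-d_i-k_i)V.$$

Therefore $\dot V+V\le(\bar k-k_i)|x_i|/d_i^2$, which gives (4) with $\beta=\bar k/\min_jd_j^2$. If no gain is below $\bar k$, then (4) reads $\dot V\le-V$. ∎

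The last assertion contains [3, Theorem 2].

### 3.2 Matrix high-gain updating laws

**Theorem 2.** *Let $B$ be an H-matrix with positive diagonal entries. For the system (1), (3), with any $A$ and any $x(0)$, the following hold.*

1. *The solution is unique and exists on $[0,\infty)$.*
2. *$x(t)\to0$ and $x\in L^p$, where $p=\max_jp_j$.*
3. *All gains are nondecreasing, and $k_i$ has a finite limit whenever $p_i=p$. In particular, all gains have finite limits if the exponents are equal.*

**Proof.** The vector field is locally Lipschitz because $p_i\ge1$. So there is a unique maximal solution on some $[0,T)$, and its gains are positive and nondecreasing. By Theorem 1 and Lemma 2, $x$ is bounded. The gains then grow at most linearly, so $T=\infty$. Lemma 2 now gives statement 2. If $p_i=p$, then $k_i(\infty)=k_i(0)+c_i\int_0^\infty|x_i|^p\,dt<\infty$. ∎

**Remark 1.** There are two simple ways to obtain convergence of all gains with unequal exponents.

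- If every gain does reach $\bar k$, as the proof in [3] presumes, then $x$ decays exponentially by Theorem 1, and all gains converge.
- Replace (3) by the equally local law $\dot k_i=c_i|x_i|^{p_i}+\varepsilon_i|x_i|$, with any $\varepsilon_i>0$. Then Lemma 2 applies with all exponents equal to $1$. The proof above gives global existence, $x(t)\to0$ and $x\in L^1\cap L^\infty$, so all gains converge.

### 3.3 An example with a divergent gain

Let $\theta$ solve $\dot\theta=-\theta^2(1-\theta)$ with $\theta(0)=1/2$. Since $\frac d{dt}(1/\theta)=1-\theta$, we have $2+t/2\le1/\theta\le2+t$. The positive functions $e_j=\theta^j(1-\theta)$ satisfy

$$\dot\theta=-e_2,\qquad\theta e_j=e_{j+1},\qquad\dot e_j=-je_{j+1}+(j+1)e_{j+2},\qquad\int_0^\infty e_1\,dt=\infty.\tag{5}$$

**Example 1.** Take $(p_1,p_2,p_3,p_4)=(2,1,1,1)$, $(c_1,c_2,c_3,c_4)=(2,1,2,1)$ and

$$A=\begin{bmatrix}1&-3&3&0\\0&4&-3&0\\0&-3&4&0\\1&0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0&0\\0&4&3&0\\0&-3&4&0\\0&0&0&1\end{bmatrix}.$$

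The comparison matrix of $B$ has eigenvalues $1,1,1,7$, so $B$ is an H-matrix. The first three channels of (1), (3) are solved by

$$(x_1,x_2,x_3)=(e_1,e_2,e_3),\qquad(k_1,k_2,k_3)=\big((1-\theta)^2,\ 1-\theta,\ 1-\theta^2\big).$$

Indeed, (5) gives $\dot k_1=2x_1^2$, $\dot k_2=x_2$, $\dot k_3=2x_3$, and

$$\begin{aligned}
\dot x_1+k_1x_1&=(-e_2+2e_3)+(e_1-2e_2+e_3)=x_1-3x_2+3x_3,\\
\dot x_2+k_2(4x_2+3x_3)&=(-2e_3+3e_4)+(4e_2-e_3-3e_4)=4x_2-3x_3,\\
\dot x_3+k_3(-3x_2+4x_3)&=(-3e_4+4e_5)+(-3e_2+4e_3+3e_4-4e_5)=-3x_2+4x_3.
\end{aligned}$$

The fourth channel is $\dot x_4=x_1-k_4x_4$, $\dot k_4=|x_4|$. Start it at $x_4(0)=0$, $k_4(0)=1$. Then $x_4\ge0$ because $x_1>0$, and

$$\frac d{dt}\Big(x_4+\tfrac12k_4^2\Big)=x_1.\tag{6}$$

Since $\int_0^\infty x_1\,dt=\infty$ and $x_4\to0$ by Theorem 2, we get $k_4(t)\to\infty$. This contradicts [3, Theorem 3(iii)].

## 4 Distributed high-gain adaptive stabilization: System (II) case

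### 4.1 Matrix high-gain stabilizability

**Theorem 3.** *Let $B$ be an H-matrix with positive diagonal entries. The conclusions of Theorem 1 hold for (2) with $V=\sum_iw_i|x_i|$.*

**Proof.** Set $\bar k=\max_j\big(w_j+\sum_iw_i|a_{ij}|\big)$. Almost everywhere,

$$\tfrac d{dt}|x_i|\le\sum_j\big(|a_{ij}|-m_{ij}k_j\big)|x_j|.$$

Multiply by $w_i$, sum over $i$, and use $M^Tw=\mathbf 1$. This gives $\dot V+V\le\sum_j(\bar k-k_j)|x_j|$, and hence (4) with $\beta=\bar k$. ∎

This contains [3, Theorem 4].

### 4.2 Matrix high-gain updating laws

**Theorem 4.** *Let $B$ be an H-matrix with positive diagonal entries. Statements 1–3 of Theorem 2 hold for the system (2), (3).*

**Proof.** Use Theorem 3 in place of Theorem 1 in the proof of Theorem 2. ∎

The same substitution shows that Remark 1 holds for System (II).

### 4.3 Examples with a divergent gain

**Example 2.** Take the exponents $(2,1,1,1)$, the constants $(c_1,c_2,c_3,c_4)=(\frac12,1,1,1)$, and

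$$A=\begin{bmatrix}1&-3&9&0\\0&3&-1&0\\0&-3&13&0\\1&0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0&0\\0&1&7&0\\0&-1&9&0\\0&0&0&1\end{bmatrix}.$$

The middle block of the comparison matrix has trace $10$ and determinant $2$, so $B$ is an H-matrix. Put

$$(x_1,x_2,x_3)=(2e_1,\ 2e_2+e_3,\ e_3),\qquad(k_1,k_2,k_3)=\big((1-\theta)^2,\ 3-2\theta-\tfrac12\theta^2,\ 1-\tfrac12\theta^2\big).$$

These gains are positive. By (5) they satisfy (3), and

$$\begin{aligned}
\dot x_2&=-4e_3+3e_4+4e_5,&k_2x_2&=6e_2-e_3-3e_4-\tfrac12e_5,\\
\dot x_3&=-3e_4+4e_5,&k_3x_3&=e_3-\tfrac12e_5.
\end{aligned}$$

Hence the first three rows of (2) hold:

$$\begin{aligned}
\dot x_1+k_1x_1&=2e_1-6e_2+6e_3=x_1-3x_2+9x_3,\\
\dot x_2+k_2x_2+7k_3x_3&=6e_2+2e_3=3x_2-x_3,\\
\dot x_3-k_2x_2+9k_3x_3&=-6e_2+10e_3=-3x_2+13x_3.
\end{aligned}$$

The fourth channel is as in Example 1, so (6) and Theorem 4 give $k_4(t)\to\infty$. This contradicts [3, Theorem 5(iii)].

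The failure does not depend on a large gap between the exponents.

**Proposition 1.** *Let $1\le q<p$. For each of Systems (I) and (II) there are a dimension $n$, a matrix $A$, an H-matrix $B$ with positive diagonal entries, and a law (3) with largest exponent $p$, such that along some solution a gain with exponent $q$ tends to infinity.*

The proof is given in the appendix.

## 5 Applications to distributed adaptive synchronization

### 5.1 A general weight updating law

Consider the network of [3, Section 5], with $N\ge2$ nodes $x_i\in\mathbb R^n$:

$$\dot x_i=f(x_i)-k_i\xi_i,\qquad\dot k_i=c_i\|\xi_i\|^{p_i},\qquad\xi_i=\sum_{j\in\mathcal N_i}(x_i-x_j).\tag{7}$$

Here $k_i(0)>0$, $c_i>0$ and $p_i\ge1$. We assume that $f$ is locally Lipschitz and that, for some $\ell\ge0$,

$$(x-y)^T\big(f(x)-f(y)\big)\le\ell\|x-y\|^2\quad\text{for all }x,y.\tag{8}$$

Inequality (8) is equivalent to the QUAD condition of [3] for some choice of its parameters.

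**Theorem 5.** *Under these assumptions, let the graph be undirected and connected. Then solutions of (7) are global, $x_i-x_j\to0$ for all $i,j$, and $k_i$ has a finite limit whenever $p_i=p$.*

**Proof.** Let $V^2$ be the sum of $\|x_i-x_j\|^2$ over the edges. If $\lambda_2$ and $\lambda_N$ are the smallest positive and the largest Laplacian eigenvalues, then $\lambda_2V^2\le\sum_i\|\xi_i\|^2\le\lambda_NV^2$. With $\bar k=(\ell+1)/\lambda_2$,

$$V\dot V\le\ell V^2-\sum_ik_i\|\xi_i\|^2\le-V^2+\sum_i(\bar k-k_i)\|\xi_i\|^2.$$

Since $\|\xi_i\|\le\sqrt{\lambda_N}\,V$, and $\dot V=0$ almost everywhere on $\{V=0\}$, we obtain (4) with $y_i=\|\xi_i\|$ and $\beta=\bar k\sqrt{\lambda_N}$. By Lemma 2, $V$ is bounded, so $k_i\xi_i$ is bounded on bounded time intervals. Together with (8) for $y=0$, this excludes finite escape. Lemma 2 then gives $V\to0$ and $V\in L^p$, which imply the remaining claims. ∎

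### 5.2 Discussions

**Remark 2.** Theorem 6 of [3] also claims that all weights are bounded and that synchronization is eventually exponential. Neither claim holds in general.

Take the path $1$–$2$–$3$, with $c_i=k_i(0)=1$ and exponents $(2,1,2)$. With $\tau=t+e$, set $x_i=(\tau,z_i)\in\mathbb R^2$, where

$$z_1=-z_3=1/\tau,\qquad z_2=1/\big(4\tau\sqrt{\log\tau}\big).$$

The updating law gives $k_2=\sqrt{\log\tau}$, while $k_1$ and $k_3$ stay bounded. The vectors $F_i=\dot x_i+k_i\xi_i$ equal $(1,O(1/\tau))$ and have bounded derivatives. The $z_i$ also have bounded derivatives, and $|z_i-z_j|\ge3/(4\tau)$ for $i\ne j$. Hence $f(x_i(t)):=F_i(t)$ is Lipschitz on the union of the three curves.

A real Lipschitz function on a subset of $\mathbb R^2$ has a Lipschitz extension to $\mathbb R^2$ [13]. Extending each component gives an $f$ that satisfies (8). The curves then solve (7), with $k_2\to\infty$ and $\|x_1-x_3\|=2/\tau$.

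## 6 Conclusions

When $B$ is an H-matrix with positive diagonal entries, inequality (4) is all that is needed to analyze the law (3). It gives global existence and convergence of the state for all exponents $p_i\ge1$, and convergence of the gains with the largest exponent. A gain with any smaller exponent can diverge. Using a common exponent, or adding a linear term to each updating law, guarantees that all gains converge.

## 7 Appendix: proof of Proposition 1

Write $\tau=1+t$. The letters $c,C$ denote positive constants independent of $t$ and $T$. Say that a continuous function $\phi$ on $[0,\infty)$ has *order* $\alpha$ if

$$\phi(t)\ge c\tau^{-\alpha},\qquad\int_t^\infty\phi^p\le C\tau^{1-p\alpha}.$$

**Lemma 3.** *Let $p>1$, and let $\phi$ have order $\alpha\in(1/p,\,1+2/p]$. Then the system*

$$\dot y=hy-\phi,\qquad\dot h=-|y|^p$$

*has a solution on $[0,\infty)$ such that $y$ has order $\alpha'=(\alpha+1)/(p+1)$.*

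**Proof.** Solve backwards from $y(T)=h(T)=0$. Then

$$h(t)=\int_t^T|y|^p,\qquad y(t)=\int_t^Te^{-\int_t^sh}\,\phi(s)\,ds.\tag{9}$$

So $h\ge0$ and $0\le y\le\int_t^T\phi$, and the solution exists on $[0,T]$. Since $\frac d{dt}(y^p/p+h^2/2)=-\phi y^{p-1}$, Hölder's inequality gives

$$\frac{y^p}p+\frac{h^2}2=\int_t^T\phi y^{p-1}\le\Big(\int_t^\infty\phi^p\Big)^{1/p}h^{1-1/p}.$$

Thus $y\le C$ and $h\le C\tau^{-\gamma}$, where $\gamma=(p\alpha-1)/(p+1)\in(0,1]$. If $T\ge t+\tau^\gamma$, restrict the integral for $y$ in (9) to $[t,t+\tau^\gamma]$. There $\int_t^sh\le C$ and $\phi(s)\ge c\tau^{-\alpha}$, so $y(t)\ge c\tau^{\gamma-\alpha}$.

By the Arzelà–Ascoli theorem, these solutions converge locally uniformly along some sequence $T\to\infty$. The limit is a solution with $y\ge c\tau^{\gamma-\alpha}$ and $\int_t^\infty y^p\le h(t)\le C\tau^{-\gamma}$. Finally, $\alpha-\gamma=\alpha'$ and $-\gamma=1-p\alpha'$. ∎

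**Proof of Proposition 1.** Start from Example 1 for System (I), or from Example 2 for System (II).

- If $p\le2$, keep only channels 2 and 3. They form a closed subsystem with exponents $1$, and $\phi=x_2$ has order $2$.
- If $p>2$, keep channels 1–3. Their exponents are at most $2$, and $\phi=x_1$ has order $1$.

In either case Lemma 3 applies. Choose $a>h(0)$ and put $k=a-h>0$. Then $\dot y=(a-k)y-\phi$ and $\dot k=|y|^p$. This is one more channel of the required form. It adds a diagonal block $1$ to $B$, which remains an H-matrix, and it does not affect the earlier channels.

Since $\alpha'-1/p=(\alpha-1/p)/(p+1)$, the step can be repeated with $y$ in place of $\phi$, and the orders decrease to $1/p$. After finitely many steps, and at least one, we reach a state $y$ of order $\alpha\le1/q$.

Append the last channel $\dot z=y-kz$, $\dot k=|z|^q$, with $z(0)=0$ and $k(0)=1$. If this gain were bounded by $\kappa$, then for $t\ge1$ we would have

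$$z(t)\ge e^{-\kappa}\int_{t-1}^ty\ge c\tau^{-1/q}.$$

This gives $\int_0^\infty|z|^q\,dt=\infty$, contradicting the boundedness of $k$. Hence $k(t)\to\infty$. ∎

## References

[1] C. I. Byrnes and J. C. Willems. Adaptive stabilization of multivariable linear systems. *Proc. 23rd IEEE Conference on Decision and Control*, 1984.

[2] A. Ilchmann. *Non-Identifier-Based High-Gain Adaptive Control*. Springer, 1993.

[3] Z. Sun, A. Rantzer, Z. Li and A. Robertsson. Distributed adaptive stabilization. *Automatica* 129 (2021), 109616. Numbering follows arXiv:2105.14004.

[4] D. T. Gavel and D. D. Šiljak. Decentralized adaptive control: structural conditions for stability. *IEEE Trans. Automat. Control* 34 (1989), 413–426.

[5] W. Yu, P. DeLellis, G. Chen, M. di Bernardo and J. Kurths. Distributed adaptive control of synchronization in complex networks. *IEEE Trans. Automat. Control* 57 (2012), 2153–2158.

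[6] Z. Sun. A time-varying matrix solution to the Brockett decentralized stabilization problem. arXiv:2303.15924, 2023.

[7] M. Fiedler and V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Math. J.* 12 (1962), 382–400.

[8] J. C. Willems. Lyapunov functions for diagonally dominant systems. *Automatica* 12 (1976), 519–523.

[9] C. A. Desoer and M. Vidyasagar. *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

[10] A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh. Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.

[11] S. Townley. Topological aspects of universal adaptive stabilization. *SIAM J. Control Optim.* 34 (1996), 1044–1070.

[12] M. Krstić. Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers. *IEEE Trans. Automat. Control* 41 (1996), 817–829.

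[13] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40 (1934), 837–842.
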